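# Lazily Kernelized Learning for Polyhedral Games: Constant Regret from Polylogarithmically Many Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina, Lee, Luo and Kroer showed that optimistic multiplicative weights over the vertices of a 0/1 polytope in $\mathbb R^d$ can be run with $d+1$ exact kernel evaluations per round. We show that a number of evaluations polylogarithmic in the horizon suffices for the *entire run*. For $m$-player games with at most $N$ vertices per player, we give randomized uncoupled dynamics whose individual regret is $O(\sqrt m\log N)$ at all times, matching the best known bound. The first $T$ rounds use $\mathrm{poly}(d,m,\log N,\log T)$ oracle calls in total. The oracle only has to sample a vertex with exponential weights, so the result also covers polytopes without 0/1 coordinates, and some whose kernel is #P-hard.

## 1 Introduction

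No-regret learning is a standard route to equilibrium in normal-form games. If every player has regret at most $R$ after $T$ rounds, then the average play is an $R/T$-approximate coarse correlated equilibrium. With $m$ players and $N$ actions each, optimistic multiplicative weights update (OMWU) has regret $O(m\log N\log^4T)$ (Daskalakis et al., 2021). Bounds independent of $T$ followed (Liu et al., 2026; Abbadi et al., 2026), and the best known is $O(\sqrt m\log N)$ (Soleymani and Piliouras, 2026).

In extensive-form and combinatorial games, the actions are the exponentially many vertices of a polytope in $\mathbb R^d$. Farina et al. (2022a), building on Takimoto and Warmuth (2003), proved that for 0/1 vertices a round of OMWU reduces to $d+1$ evaluations of a kernel. Faster dynamics have since been kernelized in the same way, and Ha and Luo (2026) obtained regret $O(\sqrt m\log N)$ for 0/1-polyhedral games.

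The cost of the reduction has not improved. A kernel evaluation is an exact weighted count of the vertices, and these algorithms need at least $d$ of them in every round.

*Must a player keep counting in order to keep learning at this rate?*

**Contributions.** The answer is no. Theorem 2 strengthens the kernelization theorem in three respects while attaining the best known regret.

- The number of oracle calls falls from linear to polylogarithmic in $T$.
- Approximate sampling replaces exact counting.
- The vertices need not have 0/1 coordinates.

| Algorithm | Per-player regret | Oracle | Calls in $T$ rounds |
|---|---|---|---|
| Beaglehole et al. (2022) | $O(\sqrt{T\log N})$ | sampler | $T$ |
| Farina et al. (2022a) | $O(m\log N\log^4T)$ | exact 0/1 kernel | $(d+1)T$ |
| Soleymani et al. (2025) | $O(m\log^2N\log T)$ | exact 0/1 kernel | $\Omega(dT)$ |
| Ha and Luo (2026) | $O(\sqrt m\log N)$ | exact 0/1 kernel | $\Omega(dT)$ |
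| **This paper** | $O(\sqrt m\log N)$ | sampler or kernel | $\mathrm{poly}(d,m,\log N,\log T)$ |

The polynomial in the last row has large degree, so the saving in calls is asymptotic in $T$. The guarantees hold with high probability, and the algorithm does not reproduce the iterates of OMWU.

**Related work.** Gupta et al. (2016) used approximate counting to run multiplicative weights in zero-sum games. Gao et al. (2023) obtained polylogarithmic regret in zero-sum matrix games from $T$ Gibbs samples per round. With $O(\log t)$ best responses in round $t$, Chakrabarti et al. (2023) obtained regret of order $T^{1/4}$ in general-sum polyhedral games.

Several ingredients below are borrowed. Multiplicative optimism, a power-norm potential and the Hellinger analysis of self-play come from Soleymani and Piliouras (2026). Slowing a player whose regret is very negative goes back to Farina et al. (2022b) and Soleymani et al. (2025). The cut in Lemma 4 adapts the method of simplices of Yamnitsky and Levin (1982), and our probe weights are those of predictive regret matching (Farina et al., 2021). The new part is the argument that charges oracle calls to a decrease in regret, without disturbing the other players enough to lose constant regret.

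## 2 Preliminaries

**Online learning.** Let $V\subset\mathbb Q^d$ satisfy $2\le|V|\le N$, and let $\Omega=\operatorname{conv}V$. The learner knows $N$ and a bound on the encoding length of the points of $V$. Put $p=\lceil\log N\rceil+1\ge2$. Let $\mathcal A$ be the space of affine functions on $\Omega$, with norm $\|f\|=\max_\Omega|f|$ and dimension $D\in[2,d+1]$.

In round $t$ the learner plays $x_t\in\Omega$ and observes an affine reward $r_t:\Omega\to[0,1]$. Set $u_0=0$ and
$$u_t=r_t-r_t(x_t),\qquad \Delta_t=\|u_t-u_{t-1}\|,\qquad R^T=\max_{v\in V}\sum_{t\le T}u_t(v).$$
Thus $\|u_t\|\le1$, $u_t(x_t)=0$, and $R^T$ is the regret.

**Polyhedral convex games.** Each player $i\in[m]$ has such a set $\Omega_i=\operatorname{conv}V_i$ and a multi-affine utility $U_i:\prod_j\Omega_j\to[0,1]$. In self-play, player $i$ observes the reward $U_i(\cdot,x_{-i,t})$.

**Conventions.** We use unit-cost real arithmetic, and $O(\cdot)$ hides only absolute constants. We write $y_+=\max\{y,0\}$. For $c\in\mathbb R^D$, let $\bar c$ be the mean of its entries and let $\operatorname{osc}c=\max_j c_j-\min_j c_j$.

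## 3 Kernels and Samplers in Polyhedral Convex Games

A *sampler* for $V$ takes $\theta\in\mathbb R^d$ and returns $v\in V$ with probability proportional to $e^{\langle\theta,v\rangle}$. When $V\subseteq\{0,1\}^d$, the *kernel* of Farina et al. (2022a) is
$$K_\Omega(b,y)=\sum_{v\in V}\ \prod_{k:v[k]=1}b[k]\,y[k].$$
A kernel gives a sampler by the usual self-reduction.

**Proposition 1.** *If $V\subseteq\{0,1\}^d$, a sampler call can be simulated to any prescribed positive total variation error with $d+1$ kernel evaluations.*

*Proof.* Put $b=\exp(\theta)$ and $y=\mathbf 1$, and evaluate $K_\Omega(b,y)$. For $k=1,\dots,d$, let $y^0$ be $y$ with entry $k$ set to zero. With probability $K_\Omega(b,y^0)/K_\Omega(b,y)$ set $v[k]=y[k]=0$. Otherwise set $v[k]=1$ and $y[k]=L$, where $L$ is large. The kernel is affine in $y[k]$, so its updated value needs no further evaluation.

Suppose the current prefix extends to a vertex. Then the vertices inconsistent with it have relative weight at most $2^de^{\|\theta\|_1}/L$. The total error is therefore at most $d2^de^{\|\theta\|_1}/L$. ∎

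**Theorem 2 (Main theorem).** *For every $m$ and $\delta\in(0,1/2)$ there is a learning algorithm that accesses $V$ only through a sampler and has the following properties.*

1. *Suppose all players of an $m$-player polyhedral convex game use it. With probability at least $1-\delta$, every player has $R^T=O(\sqrt m\log N)$ for all $T$.*
2. *Against arbitrary adaptive rewards, with probability at least $1-\delta$, it has $R^T=O(\sqrt m\log N+\sqrt{T\log N})$ for all $T$.*

*On the same events, for every $T$, the total number of sampler calls in the first $T$ rounds is $\mathrm{poly}(d,m,\log N,\log(T/\delta))$. So is the number of arithmetic operations in each of those rounds.*

An approximate sampler suffices. If each player's $n$-th call has total variation error at most $\delta/(2mn^2)$, then coupling with an exact sampler adds at most $\delta$ to the failure probability.

## 4 Lazily Kernelized Learning

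Fix a regret allowance $B\ge160p$ and let $\beta=32p/B\le1/5$. The learner tracks the *slack*
$$s_t=B-\sum_{\tau\le t}u_\tau\in\mathcal A,\qquad \sigma_t=\min_\Omega s_t=B-R^t.$$
Ideally it would weight each $v\in V$ by $s_{t-1}(v)^{-p-1}(1+\beta u_{t-1}(v))$. To approximate this rule, it divides time into *epochs* and calls the oracle only when an epoch opens. The slack at that moment is the epoch's *anchor* $a$. We write $\sigma_a=\min_\Omega a$, and call $s\in\mathcal A$ *near* $a$ if $|1-s/a|\le1/(10p)$ on $\Omega$. In that case
$$0.85\le(a/s)^p,\ (a/s)^{p+1}\le1/0.85.\tag{1}$$

The sampler also minimizes approximately. A point drawn with weights $\exp(-(p+\log(1/\delta'))f(v))$ satisfies $f(v)\le\min f+1$, except with probability $\delta'$. We call this operation $\mathrm{Min}(f)$, and call it *correct* when the inequality holds.

### 4.1 Idea 1: one pool of samples serves a whole epoch

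Let $\pi_a$ be the distribution on $V$ proportional to $a^{-p}$. A *pool* $v_1,\dots,v_M\in V$ is *$\varepsilon$-accurate* if its empirical average is within $\varepsilon$ of the $\pi_a$-expectation for each of the functions
$$(a/s)^p\qquad\text{and}\qquad\frac{\sigma_a}{a}\Big(\frac as\Big)^{p+1}(1+\beta u)f,\tag{2}$$
where $s$ is near $a$ and $u,f\in\mathcal A$ have norm at most $1$.

**Lemma 3.** *Let $a\ge2$ on $\Omega$. Given a correct answer to $\mathrm{Min}(a)$, an $\varepsilon$-accurate pool can be produced with probability $1-\delta'$ using $\mathrm{poly}(d,p,1/\varepsilon,\log(1/\delta'))$ sampler calls and operations.*

*Proof.* Divide $a$ by its value at the returned point minus one. This gives a function $\hat a$ with minimum in $[1,2]$. Let $Y(\tau)=\sum_ve^{-\tau\hat a(v)}$, so $e^{-2\tau}\le Y(\tau)\le e^{p-\tau}$. Since
$$\hat a^{-p}=\frac1{\Gamma(p)}\int_0^\infty\tau^{p-1}e^{-\tau\hat a}\,d\tau,$$
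$\pi_a$ is a mixture of the distributions $\nu_\tau\propto e^{-\tau\hat a}$, with mixing density proportional to $\tau^{p-1}Y(\tau)$.

The normalizer of this density is at least $\Gamma(p)2^{-p}$. So the density is at most $(2e)^p$ times the Gamma$(p)$ density. Let $\eta$ be a small constant multiple of $\varepsilon$, and put $\tau_0=\eta/6$ and $\tau_1=5p+2\log(1/\eta)$. The mixing mass outside $[\tau_0,\tau_1]$ is at most
$$(2e)^p\big(\tau_0^p+2^pe^{-\tau_1/2}\big)\le2\eta.$$

The entropy of $\nu_\tau$ equals $\tau\mathbb E_{\nu_\tau}\hat a+\log Y(\tau)$ and is at most $p$. Hence $0\le-(\log Y)'=\mathbb E_{\nu_\tau}\hat a\le p/\tau_0+2$ on $[\tau_0,\tau_1]$. Divide this interval into $n=\mathrm{poly}(p,1/\eta)$ equal cells, on each of which $\log Y$ varies by at most $\eta$.

For a cell $[\tau,\tau']$, the ratio $Y(\tau')/Y(\tau)\ge1/2$ is the $\nu_\tau$-mean of $e^{-(\tau'-\tau)\hat a}\in[0,1]$. By Hoeffding's inequality, polynomially many samples estimate all these ratios within $\eta/(4n)$, with probability $1-\delta'/2$. Their products determine $Y/Y(\tau_0)$ within a factor $e^{\pm2\eta}$ on the whole interval. Drawing $\tau$ from the resulting density and then $v$ from $\nu_\tau$ gives a law within total variation $O(\eta)$ of $\pi_a$.

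Draw the pool independently from this law. The parameters $10p(a-s)$, $u$ and $f$ range over unit balls of $D$-dimensional normed spaces, the first under the norm $g\mapsto\max_\Omega|g/a|$. The functions (2) are bounded by $2$ and are $O(1)$-Lipschitz in these parameters. They therefore have a uniform $\varepsilon/8$-net of size $(O(1/\varepsilon))^{3D}$. By Hoeffding's inequality and a union bound, $M=O(\varepsilon^{-2}(D\log(2/\varepsilon)+\log(2/\delta')))$ suffices. ∎

### 4.2 Idea 2: frames certify the pool, and probes pay for replacing it

The learner must verify that its slack is still near $a$ without calling the oracle. A *frame* for $a$ is a basis $\phi_1,\dots,\phi_D$ of $\mathcal A$ whose members are nonnegative on $\Omega$ and sum to $a$. If $a-s=\sum_jc_j\phi_j$, then
$$|1-s/a|\le\|c\|_\infty\quad\text{on }\Omega.\tag{3}$$

Fix affinely independent points $b_1,\dots,b_D\in V$ whose barycentric coordinate functions $\lambda_j\in\mathcal A$ satisfy $\|\lambda_j\|\le2$. Once the affine hull is known, $O(D^2\log D)$ exact linear optimizations find such points (Awerbuch and Kleinberg, 2008, applied to the vectors $(v,1)$). The affine hull takes $O(d^2)$ more: repeatedly maximize and minimize a basis of the affine functions that vanish on the points found so far. All these queries are rational. Scaling a query so that its distinct values on $V$ differ by more than $1$ makes a correct $\mathrm{Min}$ exact.

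Define $\mathcal L(\phi)=\log|\det(\phi_i(b_j))_{i,j}|$ and $\Lambda_t=2+\log(3D(1+t))$. The initial frame, for $s_0=B$, is $\phi^0_j=B(\lambda_j+2)/(2D+1)$. It satisfies $\mathcal L(\phi^0)\ge D\log(B/(3D))$. For any frame $\phi$ for $s_t$, column $j$ of the matrix has $\ell_1$ norm $s_t(b_j)\le B+t$. Hence
$$\mathcal L(\phi)-\mathcal L(\phi^0)\le D\Lambda_t.\tag{4}$$

Put $\kappa=1/(8D^3)$, $h=\kappa/(32p)$ and $\rho=\kappa h/2$. Points $z_1,\dots,z_D\in\Omega$ are *probes* for a frame if every $f=\sum_jc_j\phi_j$ satisfies
$$\max_j\frac{f(z_j)}{a(z_j)}\ge\bar c+\kappa\operatorname{osc}c.\tag{5}$$

**Lemma 4.** *Given a frame for $a\ge1$, at most $64D^8$ correct calls to $\mathrm{Min}$ produce either probes for it or a* cut*, meaning a new frame for $a$ with $\mathcal L$ larger by at least $1/(80D^2)$.*

*Proof.* The vector $\zeta(x)=\phi(x)/a(x)$ lies in the probability simplex for $x\in\Omega$. Let $\alpha=1/(4D^2)$. Fix $j$, and put $q=(1-\alpha)\mathbf 1/D+\alpha e_j$.

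Starting from $g=0$, repeat the following $n=64D^7$ times. Set $\xi=g-\langle g,q\rangle\mathbf 1$, $f=\sum_i\xi_i\phi_i$ and $v=\mathrm{Min}(f)$. If $f(v)>1$, halt. Otherwise add $\zeta(v)-q$ to $g$.

*Suppose the loop never halts, for any $j$.* Each step has $\langle g,\zeta(v)-q\rangle=f(v)/a(v)\le1$ and $\|\zeta(v)-q\|_2^2\le2$. So $\|g\|_2^2\le4n$ at the end. Let $z_j$ be the average of the returned points with weights proportional to $1/a(v)$. Then $\zeta(z_j)=q+g/n$, and $\|g/n\|_1\le2\sqrt{D/n}=\alpha/D$. Given $c$, choose $j$ with $c_j$ maximal. Since the entries of $g$ sum to zero,
$$\langle c,\zeta(z_j)\rangle\ge\bar c+\alpha(c_j-\bar c)-\frac{\alpha}{2D}\operatorname{osc}c\ge\bar c+\frac\alpha{2D}\operatorname{osc}c.$$
This is (5).

*Suppose the loop halts.* Then $f>0$ on $\Omega$, so $\xi\ne0$. Since $\langle\xi,q\rangle=0$, we may rescale so that $\max_i\xi_i=\xi_k=1$. It follows that $\sum_{\xi_i<0}q_i|\xi_i|\le1$. As all $q_i\ge1/(2D)$ and $q_j\ge1/D$,
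$$\|\xi\|_2^2\le5D^2,\qquad\sum_i\xi_i=-\frac{\alpha D\xi_j}{1-\alpha}\le\frac{\alpha D^2}{1-\alpha}\le\frac12.$$
With $\vartheta=1/(20D^2)$, replace each $\phi_i$ by $(1-\vartheta\xi_i)\phi_i$, and then add $\vartheta f$ to the $k$-th function. The new functions are nonnegative and sum to $a$. The change of basis has determinant $\prod_{i\ne k}(1-\vartheta\xi_i)$. Its logarithm is at least
$$-\vartheta\sum_{i\neq k}\xi_i-\vartheta^2\|\xi\|_2^2\ge\vartheta/2-5D^2\vartheta^2=1/(80D^2).\qquad∎$$

The next lemma transfers a frame to a new anchor. It shows that after a short move, either some probe has lost slack or the determinant has grown.

**Lemma 5.** *Let $\phi$ be a frame for $a$ with probes $z_j$. Let $s$ be near $a$, with $a-s=\sum_jc_j\phi_j$ and $\|c\|_\infty>h$. Define*
$$\phi'_j=\begin{cases}(1-c_j)\phi_j&\text{if }\|c\|_\infty\le2h,\\ \phi_j/2+(s-a/2)/D&\text{otherwise.}\end{cases}\tag{6}$$
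*Then $\phi'$ is a frame for $s$, and $\mathcal L(\phi')\ge\mathcal L(\phi)-D$. If $\|c\|_\infty\le2h$ and $1-s(z_j)/a(z_j)<\rho$ for all $j$, then $\mathcal L(\phi')\ge\mathcal L(\phi)+D\rho/4$.*

*Proof.* In both cases the functions are nonnegative and sum to $s$. In the first case the determinant is multiplied by at least $(1-2h)^D$. In the second it is multiplied by $2^{-D}(2-2\bar c)$. Applying (5) to $a/2-s\le0$ gives $\bar c\le1/2$, so this factor is at least $2^{-D}$.

Under the last hypothesis, (5) gives $\bar c+\kappa(h-|\bar c|)<\kappa h/2$, because $\operatorname{osc}c\ge\|c\|_\infty-|\bar c|$. Thus $\bar c\le-\kappa h/4$, and
$$\sum_j\log(1-c_j)\ge D\kappa h/4-4Dh^2\ge D\rho/4.\qquad∎$$

### 4.3 The algorithm

Let $\gamma_*=\rho^3/(mD^2)$. Call a time $T$ *admissible* if $\sum_{t\le T}\Delta_t^2\le B^2/(800p)$.

> **A run with allowance $B$.** Open the first epoch at time $0$ with the frame $\phi^0$.
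>
> **Opening epoch $k$ at time $t_0$.** Set $a=s_{t_0}$, $\gamma=\gamma_k=\gamma_*/\Lambda_{t_0}^2$ and $\varepsilon_k=1/(20mk^2)$. Apply Lemma 4 repeatedly until it returns probes. Draw an $\varepsilon_k$-accurate pool by Lemma 3.
>
> **Round $t$.**
> 1. Compute
> $$w_t[l]=\frac{a(v_l)^p}{M\,s_{t-1}(v_l)^{p+1}},\qquad\tilde y_t[j]=\frac{(a-s_{t-1}+u_{t-1})(z_j)}{a(z_j)}.$$
> 2. Let the measure $\mu_t$ put mass $w_t[l](1+\beta u_{t-1}(v_l))$ on $v_l$ and mass $2\gamma\,\tilde y_t[j]_+/a(z_j)$ on $z_j$. Play its barycenter $x_t$.
> 3. Observe $r_t$. If $t$ is not admissible, stop the run.
> 4. Write $a-s_t=\sum_jc_j\phi_j$. If $\|c\|_\infty>h$, close the epoch, update the frame by (6), and open the next epoch at time $t$.

The algorithm of Theorem 2 starts with $B=C_0\sqrt m\,p$, for an absolute constant $C_0$ chosen in Section 5.4. Whenever a run stops, it starts a fresh run with $B$ doubled.

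Run number $i\ge1$ is given failure probability $\delta_i=\delta/(m2^i)$. Its $n$-th call to $\mathrm{Min}$ and its $n$-th pool are each given failure probability $\delta_i/(4n^2)$. Lemma 6 below shows that every instruction is well defined, and every precondition holds, until the first failure. By a union bound, with probability at least $1-\delta$ no player ever has a failure. We work on this event from now on. Off the event, an undefined instruction may be replaced by arbitrary play.

## 5 Analysis

Sections 5.1–5.3 concern one run against arbitrary rewards. In a quantity indexed by $t$, the anchor, pool, probes and $\gamma$ are those of the epoch containing round $t$.

### 5.1 The regret potential

For an epoch, let $y(s)[j]=1-s(z_j)/a(z_j)$. Define
$$E_t=\sum_lw_t[l]\,u_t(v_l)^2,\qquad J_t=\sum_j\big(y(s_{t-1})[j]_+-\tilde y_t[j]_+\big)^2.$$
If epoch $k$ closes at time $t$, its *payment* is $G_k=\gamma_k\sum_jy(s_t)[j]_+^2$.

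**Lemma 6.** *Let $T$ be admissible.*

*(a) For all $1\le t\le T$, we have $\sigma_t\ge B/8$, and both $s_{t-1}$ and $s_t$ are near the anchor of round $t$.*

*(b) $\sum_{t\le T}E_t/\sigma_{t-1}\le2/p$.*

*(c) If the epoch of round $T$ opened at time $t_0$, then $\sum_{t\le T}\gamma J_t+\sum_kG_k\le\Lambda_{t_0}$. The second sum is over epochs closed by time $T$.*

*Proof.* Let $\Phi(s)=\frac1p\log\sum_{v\in V}s(v)^{-p}$, so that $0\le\Phi(s)+\log\min s\le1$. Within an epoch we use the surrogate
$$\Theta(s)=\Phi(a)+\frac{Z(s)-1}p+\gamma\sum_jy(s)[j]_+^2,\qquad Z(s)=\frac1M\sum_l\Big(\frac{a(v_l)}{s(v_l)}\Big)^p.$$
For $s$ near $a$ we have $|\Phi(s)-\Phi(a)|\le0.06$. Together with (1) and $\gamma D\le1$, this gives
$$|\Theta(s)-\Phi(s)|\le1/4.\tag{7}$$
Let $\Theta_t$ be the surrogate at $s_t$, taken after any epoch change at time $t$. Then $\Theta_0\le1-\log B$.

We prove (a) by induction, starting from $\sigma_0=B$. Suppose that $\sigma_\tau\ge B/8$ for all $\tau<t$. By (3), $|1-s_{t-1}/a|\le h$. Therefore $|1-s_t/a|\le h+8/B\le1/(10p)$, which gives the nearness claims.

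*Effect of a round.* For $|x|\le1/(10p)$, Taylor's theorem gives $(1-x)^{-p}\le1+px+p^2x^2$. Take $x=u_t/s_{t-1}$ and use $p/s_{t-1}\le\beta/4$ to obtain
$$\frac{Z(s_t)-Z(s_{t-1})}p\le\sum_lw_t[l]u_t(v_l)+\frac\beta4E_t.$$

For real numbers $y,y',\tilde y$ we have
$$(y')_+^2\le\tilde y_+^2+2\tilde y_+(y'-\tilde y)+(y'-\tilde y)^2,\qquad y_+^2\ge\tilde y_+^2+2\tilde y_+(y-\tilde y)+(y_+-\tilde y_+)^2.$$
Apply these with $y=y(s_{t-1})[j]$, $y'=y(s_t)[j]$ and $\tilde y=\tilde y_t[j]$. Here $y'-y=u_t(z_j)/a(z_j)$ and $|y'-\tilde y|\le8\Delta_t/B$. So the probe term of $\Theta$ increases by at most
$$\sum_j\frac{2\gamma\,\tilde y_t[j]_+}{a(z_j)}u_t(z_j)+\frac{64\Delta_t^2}{B^2}-\gamma J_t.$$

Since $u_t(x_t)=0$, the integral of $u_t$ against $\mu_t$ vanishes. The two sums linear in $u_t$ therefore add up to $-\beta\sum_lw_t[l]u_t(v_l)u_{t-1}(v_l)$. Now use $-2uu'\le(u-u')^2-u^2$ and $\sum_lw_t[l]\le10/B$. This yields
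$$\Theta(s_t)-\Theta(s_{t-1})\le\frac{200p\Delta_t^2}{B^2}-\frac\beta4E_t-\gamma J_t.\tag{8}$$

*Effect of an epoch change.* Suppose epoch $k$ closes at time $t$. The new surrogate equals $\Phi(s_t)$. By the accuracy of the old pool,
$$\Phi(s_t)=\Phi(a)+\frac1p\log\mathbb E_{\pi_a}(a/s_t)^p\le\Theta(s_t)+\varepsilon_k-G_k.\tag{9}$$

*Conclusion.* Let $P_t$ be the sum, up to time $t$, of the terms $200p\Delta_\tau^2/B^2$ and $\varepsilon_k$ in (8) and (9). Admissibility and $\sum_k\varepsilon_k\le1/4$ give $P_t\le1/2$. Thus
$$-\log\sigma_t\le\Theta_t+\tfrac14\le\tfrac74-\log B.$$
Since $e^{7/4}<8$, this completes the induction.

For (b), the sequence $\Theta_t-P_t$ decreases in round $t$ by at least $\beta E_t/4$, a number in $[0,1]$. By (7), $e^{\Theta_{t-1}-P_{t-1}}\ge e^{-3/4}/\sigma_{t-1}$. Using $1-e^{-x}\ge x/2$ on $[0,1]$ and telescoping the exponentials gives
$$\sum_{t\le T}\frac{e^{-3/4}\beta E_t}{8\sigma_{t-1}}\le e^{\Theta_0}\le\frac eB,$$
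which implies (b).

For (c), the left side is at most $\Theta_0-\Theta_T+1/2$. Nearness and (7) give $\Theta_T\ge-\log(1.05(B+t_0))-1/4$, and the claim follows. ∎

### 5.2 The number of epochs

**Lemma 7.** *By an admissible time $T$, the number of epochs opened and the number of cuts made are both $O(\Lambda_T^3/(\gamma_*\rho^3))$.*

*Proof.* Call a closed epoch *abrupt* if $\|c\|_\infty>2h$ when it closes. Otherwise call it *paid* if some probe has $y(s_t)[j]\ge\rho$ at that time, and *unpaid* if none does.

*Paid epochs.* Each has $G_k\ge\gamma_*\rho^2/\Lambda_T^2$. By Lemma 6(c), their number is $n_{\rm paid}\le\Lambda_T^3/(\gamma_*\rho^2)$.

*Abrupt epochs.* If one closes at time $t$, the frame coordinates of $u_t$ have $\ell_\infty$ norm greater than $h$. Applying (5) to $\pm u_t$ gives a probe $z$ with
$$|u_t(z)|\ge\kappa h\,a(z)\ge\rho\,s_{t-1}(z)\ge\rho B/8.$$
Let $n=\lceil2/\rho\rceil$, and suppose $n<t\le T-n$. We claim that $\sum_{|\tau-t|\le n}\Delta_\tau>|u_t(z)|/2$.

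If not, every $u_\tau(z)$ in this window has the sign of $u_t(z)$ and magnitude at least $\rho s_{t-1}(z)/2$. A positive sign then gives $s_{t-1+n}(z)\le0$, and a negative sign gives $s_{t-1-n}(z)\le0$. Both contradict the positivity of the slack.

By Cauchy–Schwarz, the window contributes at least $\rho^2B^2/(256(2n+1))$ to $\sum_\tau\Delta_\tau^2$. Each $\tau$ lies in at most $2n+1$ windows. Admissibility therefore gives $n_{\rm abrupt}\le2n+O(n^2/\rho^2)=O(\rho^{-4})$.

*Unpaid epochs and cuts.* Lemmas 4 and 5, together with (4), give
$$\frac{D\rho}4\,n_{\rm unpaid}+\frac{n_{\rm cuts}}{80D^2}\le D\,(\Lambda_T+n_{\rm paid}+n_{\rm abrupt}).$$
In particular, every opening terminates. The stated bounds follow because $\gamma_*\le\rho^2$ and $D^3\le1/\rho$. ∎

### 5.3 Movement of the strategy

It remains to show that replacing pools and probes barely affects the other players. We split each move into two steps.

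Let $\mu'_t$ have the same pool, probes and probe masses as $\mu_t$. Its pool masses are computed from $(s_t,u_t)$ in place of $(s_{t-1},u_{t-1})$. Let $x'_t$ be its barycenter. Regard both measures as vectors indexed by the pool and probe indices, write $|\mu|$ for total mass, and define
$$H_t=\Big\|\sqrt{\mu_t/|\mu_t|}-\sqrt{\mu'_t/|\mu'_t|}\Big\|_2,\qquad e_t=\operatorname{dist}(x'_t,x_{t+1}).$$
Here $\operatorname{dist}(x,x')=\max_{\|f\|\le1}|f(x)-f(x')|$, with $f$ ranging over $\mathcal A$.

**Lemma 8.** *There is an absolute constant $C_1\ge1$ such that every admissible $T$ satisfies*
$$\sum_{t\le T}H_t^2\le C_1p,\qquad\sum_{t\le T}e_t^2\le C_1/m.$$

*Proof.* By the power mean inequality,
$$\mathbb E_{\pi_a}[1/a]\ge\Big(\frac1{|V|}\sum_va(v)^{-p}\Big)^{1/p}\ge\frac1{e\sigma_a}.$$
Use (1), and accuracy with $f=1$. The pool part of each of $\mu_t$ and $\mu'_t$ then has mass at least
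$$\frac{0.85\cdot0.8/e-1/20}{\sigma_a}\ge\frac1{5\sigma_a}.\tag{10}$$
The probe part has mass $O(\gamma D/\sigma_a)$.

*The first step.* The ratio $\mu'_t/\mu_t$ equals $1$ on the probes. On the pool it equals
$$\Big(1-\frac{u_t}{s_{t-1}}\Big)^{-p-1}\frac{1+\beta u_t}{1+\beta u_{t-1}}=1+O\Big(\frac{p|u_t|}{s_{t-1}}+\beta\Delta_t\Big).$$
Normalizing two vectors gives $H_t\le2\|\sqrt{\mu_t}-\sqrt{\mu'_t}\|_2/\sqrt{|\mu_t|}$. By (10) and $\sigma_a=O(\sigma_{t-1})$,
$$H_t^2=O\big(p^2E_t/\sigma_{t-1}+\beta^2\Delta_t^2\big).$$
Lemma 6(b) and admissibility bound the sum by $O(p)$.

*Two auxiliary sums.* Group the epochs opened by time $T$ according to the integer $\ell\ge1$ with $\Lambda_{t_0}\in[2^\ell,2^{\ell+1})$, where $t_0$ is the opening time. In group $\ell$ we have $\gamma\le\gamma_*4^{-\ell}$. Lemma 7, applied at the group's last opening time, shows that it has $O(8^\ell/(\gamma_*\rho^3))$ members. By Lemma 6(c), its rounds up to $T$ satisfy $\sum\gamma J_t\le2^{\ell+1}$. Summing over $\ell$ gives
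$$\sum_k\gamma_k^2=O(\gamma_*/\rho^3),\qquad\sum_{t\le T}\gamma^2J_t=O(\gamma_*).\tag{11}$$

*The second step, inside an epoch.* If no epoch closes at time $t$, then $\mu'_t$ and $\mu_{t+1}$ differ only on the probes. Use (10), and compare both predictions with $y(s_t)[j]_+$:
$$e_t=O\Big(\gamma\sum_j\big|\tilde y_{t+1}[j]_+-\tilde y_t[j]_+\big|\Big)=O\Big(\gamma\sqrt{DJ_{t+1}}+\frac{\gamma D\Delta_t}B\Big).$$
By (11), admissibility and the trivial bound $J_{T+1}\le D$, these rounds contribute $O(D\gamma_*+D^2\gamma_*^2)=O(1/m)$ to $\sum e_t^2$.

*The second step, between epochs.* Suppose epoch $k$ closes at time $t$. Let $x^\circ$ be the barycenter of $V$ under the weights $s_t^{-p-1}(1+\beta u_t)$.

For either the old or the new anchor, $f(x^\circ)$ is a ratio of two $\pi_a$-expectations of the second function in (2), with $s=s_t$ and $u=u_t$. The numerator uses $f$ and the denominator uses the constant $1$. The same ratio of empirical averages is the value of $f$ at the barycenter of the pool part.

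By accuracy and (10), the pool parts of $\mu'_t$ and $\mu_{t+1}$ therefore have barycenters within distance $10\varepsilon_k$ of $x^\circ$. The probes move each barycenter by $O(\gamma_kD)$, since $\gamma_{k+1}\le\gamma_k$. So $e_t=O(\varepsilon_k+\gamma_kD)$. By (11), these rounds contribute $O(1/m^2+D^2\gamma_*/\rho^3)=O(1/m)$. ∎

### 5.4 Proof of Theorem 2

Take $C_0=160\sqrt{C_1}$.

**Self-play.** We show by induction that every time is admissible for all players. Time $0$ is admissible. Suppose that $T$ is.

Fix a player $i$ and a point $v\in V_i$. The function $F(x)=U_i(v,x_{-i})-U_i(x)$ is multi-affine with values in $[-1,1]$, and $u_{i,t}(v)=F(x_t)$. Its value at a profile of barycenters is its expectation under the product of the normalized measures.

The squared Hellinger distance $H^2$ is subadditive over products, and $\ell_1$ distance is at most $2H$. Hence
$$|F(x'_t)-F(x_t)|\le2\Big(\sum_jH_{j,t}^2\Big)^{1/2}.$$
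Changing one player at a time gives $|F(x_{t+1})-F(x'_t)|\le\sum_je_{j,t}$. Therefore
$$\Delta_{i,t+1}^2\le8\sum_jH_{j,t}^2+2m\sum_je_{j,t}^2.$$
Since $\Delta_{i,1}\le1$, Lemma 8 yields
$$\sum_{t\le T+1}\Delta_{i,t}^2\le1+8C_1mp+2C_1m\le10C_1mp\le\frac{B^2}{800p}.$$
So $T+1$ is admissible. The first run never stops, and Lemma 6(a) gives $R^T\le B=O(\sqrt m\log N)$ for all $T$.

**Arbitrary rewards.** A run has regret at most $7B/8+1\le B$, including its final round. Since $\Delta_t\le2$, it can stop within $T$ rounds only if $B^2<3200pT$. There are thus $O(\log(2T))$ runs by time $T$. Their allowances sum to $O(\sqrt m\,p+\sqrt{pT})$, which bounds the regret.

**Cost.** Apart from the $\mathrm{poly}(d)$ calls that find $b_1,\dots,b_D$, the sampler is used only when an epoch opens. Both $1/\rho$ and $1/\gamma_*$ are polynomial in $d,m,p$. By Lemma 7, each run has $\mathrm{poly}(d,m,p)\,\Lambda_T^3$ epochs and cuts by time $T$. By Lemmas 3 and 4, each of these costs $\mathrm{poly}(d,m,p,\log(T/\delta))$ calls and operations. The remaining work in a round is one pass over the pool and probes, and one linear system. ∎

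## 6 Extensive-Form Games and Other Strategy Sets

For 0/1 polytopes we may take $\log N\le d$. Proposition 1 then turns Theorem 2 into a statement about the original kernel.

**Corollary 9.** *In every $m$-player 0/1-polyhedral game, with probability $1-\delta$, the players attain regret $O(\sqrt m\log N)$ at all times. They use $\mathrm{poly}(d,m,\log(T/\delta))$ kernel evaluations in total over the first $T$ rounds. In particular, they reach an $\epsilon$-approximate coarse correlated equilibrium in $O(\sqrt m\log N/\epsilon)$ rounds with $\mathrm{poly}(d,m,\log(1/(\epsilon\delta)))$ kernel evaluations.*

**Extensive-form games.** A sequence-form polytope $Q$ with at most $A$ actions per decision point has a linear-time kernel and at most $A^{\|Q\|_1}$ vertices, where $\|Q\|_1=\max_{q\in Q}\|q\|_1$ (Farina et al., 2022a). Corollary 9 gives regret $O(\sqrt m\,\|Q\|_1\log A)$, with the parameters maximized over players.

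**Perfect matchings.** For bipartite perfect matchings the kernel is a permanent, which is #P-hard to evaluate (Valiant, 1979). Theorem 2 needs only the approximate sampler of Jerrum, Sinclair and Vigoda (2004), called polylogarithmically many times in $T$.

**Matroid bases.** Weighted bases of any matroid can be sampled approximately in polynomial time from an independence oracle (Anari et al., 2019). Theorem 2 therefore applies to all matroid base polytopes.

## 7 Summary and Open Questions

The best known self-play regret in polyhedral games can be attained with polylogarithmically many oracle calls, and those calls need only return random vertices. Apart from a bounded number of abrupt changes, each replacement of the pool either lowers a regret potential or raises a determinant. Both quantities have a range logarithmic in $T$.

Three questions remain open.

- What is the optimal number of calls? In particular, does $\mathrm{poly}(d,\log N)\log T$ suffice?
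- Can the algorithm be made deterministic when the exact kernel is available?
- Can the same oracle budget be combined with last-iterate convergence in zero-sum games?

## References

- O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. STOC, 2019.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- D. Beaglehole, M. Hopkins, D. Kane, S. Liu, S. Lovett. Sampling equilibria: fast no-regret learning in structured games. arXiv:2201.10758, 2022.
- D. Chakrabarti, G. Farina, C. Kroer. Efficient learning in polyhedral games via best response oracles. arXiv:2312.03696, 2023.
- C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS, 2021.
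- G. Farina, C. Kroer, T. Sandholm. Faster game solving via predictive Blackwell approachability. AAAI, 2021.
- G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML, 2022a.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. NeurIPS, 2022b.
- M. Gao, Z. Ji, T. Li, Q. Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. arXiv:2304.14197, 2023.
- S. Gupta, M. Goemans, P. Jaillet. Solving combinatorial games using products, projections and lexicographically optimal bases. arXiv:1603.00522, 2016.
- J. Ha, H. Luo. Cautiously adaptive optimistic Hedge in general-sum games. arXiv:2611.41020, 2026.
- M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. JACM, 2004.
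- M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
- A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- A. Soleymani, G. Piliouras, G. Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC, 2025.
- E. Takimoto, M. Warmuth. Path kernels and multiplicative updates. JMLR, 2003.
- L. Valiant. The complexity of computing the permanent. Theoretical Computer Science, 1979.
- B. Yamnitsky, L. Levin. An old linear programming algorithm runs in polynomial time. FOCS, 1982.
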